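# Optimizing sampling scores for linear regression: a factor 4/3 in every norm and a factor ln p for least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the sampling scores of a linear model can be optimized for a given data matrix and a finite sample size. Optimal scores are known for the Euclidean error of the sampled projection estimator. Other losses and estimators have mostly been handled through asymptotics or upper bounds. We determine two sharp thresholds for the actual error. For sampled projection under an arbitrary norm, a convex program gives scores whose root mean square error is within a factor $4/3+\varepsilon$ of the best possible. Improving on $4/3$ requires exponentially many evaluations of the norm. This result covers importance sampling of any finite sum of vectors, including subspace embeddings. For least squares with $p$ coefficients, efficiently computable scores need at most $(1+o(1))\ln p$ times as many samples as the best scores, and the factor $(1-\varepsilon)\ln p$ is NP-hard, for both estimation and prediction.

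## I. Introduction

When responses are costly, a linear model is often fitted from rows drawn independently according to sampling scores. The scores are then the only design choice, and one would like the best scores for the data matrix at hand.

Leverage scores are the usual choice [2], [3]. Their guarantees come from concentration inequalities that are tight for the worst matrix but can lose a logarithm on a given one. For entrywise sampling in the spectral norm, [4] sought to compete with the best distribution for each matrix, and did so for a class of matrices with the error replaced by its matrix Bernstein bound.

For least squares, [5] found that neither leverage nor uniform sampling is always better, and [6]–[8] optimized asymptotic variances. Scores derived from a convex relaxation were analyzed in [9]. Choosing a fixed set of rows is a different problem, for which [10] gave approximation algorithms and constant-factor hardness.

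Chen, Varma, Singh and Kovačević [1] obtained an exact finite-sample answer by changing the estimator. Their sampled projection is linear in the sampling weights, so its Euclidean mean square error (MSE) can be minimized in closed form. They left open whether the optimal estimator also has efficiently computable optimal scores. Their calculation also does not extend to the largest prediction error, or to the worst error over many tasks.

This paper addresses both limitations. Its contributions are: (1) an algorithm that optimizes the scores of sampled projection within $4/3$ in every norm, with a matching lower bound; and (2) a proof that the threshold for least squares is $\ln p$, which answers the question of [1] negatively for score-based sampling unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## II. Background

Let $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ has full column rank and rows $x_l^T$. Write $X^\dagger=(X^TX)^{-1}X^T$ and $H=XX^\dagger$. The leverage scores are the entries $H_{l,l}$.

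Rows are drawn with replacement from scores $\pi$. We take the number of draws to be Poisson with mean $m$; Corollary 1 treats a fixed number. Row $l$ is then drawn $N_l$ times, where the $N_l$ are independent Poisson variables with *rates* $r_l=m\pi_l$.

For positive rates, the *sampled projection* (SampleProj) of [1] is $\widehat\beta=X^\dagger\operatorname{diag}(N_l/r_l)\,y$. Its sampling error is

$$\widehat\beta-X^\dagger y=X^\dagger\operatorname{diag}(z)\,y,\qquad z_l=N_l/r_l-1 .$$

For least squares, each draw is a new measurement with independent noise of variance $\sigma^2$. Put $M=\sum_lN_lx_lx_l^T$. Given the sample, ordinary least squares has MSE

$$\mathcal E=\sigma^2\operatorname{Tr}(WM^{-1}),$$

where $W=I$ for estimation and $W=X^TX$ for prediction. We set $\mathcal E=\infty$ if $M$ is singular. For Gaussian noise, $\mathcal E$ is the minimax risk over all estimators given the sample. By the Gauss–Markov theorem, it is also a lower bound for *sampled least squares* (SampleLS), which weights row $l$ by $1/r_l$.

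## III. Proposed Method

### A. Problem Formulation

Let $\nu$ be a seminorm on $\mathbb R^n$, given by an oracle that returns its value and a subgradient. Define

$$R(r)=\big(\mathbb E\,\nu(z)^2\big)^{1/2},\qquad R^*(m)=\inf\Big\{R(r):r_l>0,\ \sum_lr_l=m\Big\}.$$

This formulation includes the following problems.

- **Regression in any norm.** Let $\nu(z)^2$ be the average of $\|X^\dagger\operatorname{diag}(z)y\|^2$ over responses $y$ from the signal and noise model. The Euclidean norm gives the scores of [1]. The norm $\|X\cdot\|_\infty$ gives the largest prediction error.
- **Subspace embedding.** Let $\nu(z)=\|H\operatorname{diag}(z)H\|_{\rm op}$. This is also the largest relative prediction error of SampleProj over all noiseless tasks that share one sample.
- **General importance sampling.** Let $\nu(z)=\|\sum_lz_la_l\|$ for vectors $a_l$ in any normed space. The entrywise sampling of [4] is one case.

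The function $R$ need not be convex. We therefore let each row use several rates at once. Let $\Pi_1,\dots,\Pi_n$ be independent unit-rate Poisson processes, and put $Z_l(u)=\Pi_l(u)/u-1$. For finitely supported probability distributions $\mu_l$ on $(0,\infty)$, define

$$Y_l=\sum_u\mu_l(u)Z_l(u),\qquad \bar r_l=\sum_u\mu_l(u)\,u,\qquad F(\mu)=\big(\mathbb E\,\nu(Y)^2\big)^{1/2}.$$

We solve

$$\min_\mu F(\mu)\quad\text{subject to}\quad\sum_l\bar r_l\le m \tag{1}$$

on a geometric grid of rates, and output the scores $\pi_l\propto\bar r_l$. Since $Y$ is linear in $\mu$, problem (1) is convex. Point masses recover $R$, so (1) is a relaxation.

For least squares, we measure scores by the sample size needed to reach an error $t$:

$$m(\pi,t)=\inf\{m:\mathbb P(\mathcal E\le t)\ge1/2\},\qquad m^*(t)=\inf_\pi m(\pi,t).$$

Zero scores are allowed here.

### B. Statistical Analysis

We show that:

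- the scores from (1) are within $4/3$ of optimal (Lemma 1 and Theorem 1);
- this factor cannot be improved (Theorem 2); and
- the corresponding factor for least squares is $\ln p$ (Theorem 3).

All proofs are in the Appendix.

**Lemma 1.** For every $\mu$ and all positive rates $v$,

$$R(v)\,\min_l\sum_u\mu_l(u)\min(1,v_l/u)\ \le\ F(\mu). \tag{2}$$

In particular, $R(\lambda\bar r)\le\frac{4\lambda}{4\lambda-1}F(\mu)$ for every $\lambda\ge1$.

Replacing each distribution of rates by its mean therefore loses little, whatever the norm and the dimension.

**Theorem 1.** Given $\nu$, $m\ge1$ and $\varepsilon\in(0,1)$, a randomized algorithm with $\operatorname{poly}(n,1/\varepsilon)$ oracle calls, Poisson draws and arithmetic operations returns scores $\pi$ such that, with probability at least $0.99$,

$$R(\lambda m\pi)\le(1+\varepsilon)\,\frac{4\lambda}{4\lambda-1}\,R^*(m)\qquad\text{for all }\lambda\ge1 .$$

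At equal sample sizes, the factor is $\frac43(1+\varepsilon)$.

Every point of this tradeoff is optimal.

**Theorem 2.** Fix $\lambda\ge1$ and $\varepsilon>0$. There are $c>0$ and, for each large $m$, a random norm on $\mathbb R^n$ with $n=\Theta(m)$ such that the following holds. With probability $1-o(1)$, any randomized algorithm making at most $e^{cn}$ oracle calls returns positive scores with

$$R(\lambda m\pi)\ge\Big(\frac{4\lambda}{4\lambda-1}-\varepsilon\Big)R^*(m).$$

The Poisson sample size has little effect.

**Corollary 1.** Let $R_{\rm fix}(\pi)$ be the root mean square error with exactly $m$ draws. Then

$$|R(m\pi)-R_{\rm fix}(\pi)|\le\big(R_{\rm fix}(\pi)+\nu(\mathbf 1)\big)/\sqrt m .$$

For subspace embedding, suppose $\delta=m^{-1/2}+(p-1)^{-1/2}<1$. Then for every $X$, the scores of Theorem 1 minimize $R_{\rm fix}$ within a factor $\frac43(1+\varepsilon)\frac{1+\delta}{1-\delta}$.

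We now turn to least squares. Let $\xi\ge0$ minimize $\sum_l\xi_l$, to within a factor two, subject to $\sigma^2\operatorname{Tr}(WM_\xi^{-1})\le t$, where $M_\xi=\sum_l\xi_lx_lx_l^T$. This is a semidefinite program. For $p\ge3$, set

$$\pi_l\propto\xi_l\big(A+B\,x_l^TM_\xi^{-1}x_l\big),\qquad A=\sqrt{\ln p},\quad B=\frac{\ln(2p)}{1-(1+\ln A)/A}. \tag{3}$$

Sampling by the leverage scores of a relaxed design comes from [9]. Part (a) below tracks the leading constant of that approach. The new content is part (b).

**Theorem 3.** The following hold for estimation and for prediction, as $p\to\infty$.

(a) For all $X$ and $t>0$, the scores (3) satisfy $m(\pi,t)\le(1+o(1))(\ln p)\,m^*(t)$.

(b) Fix $\varepsilon\in(0,1)$ and an integer $b\ge0$. Given $X$ and $t$, it is NP-hard to distinguish the following cases, even when $X^TX$ has condition number at most two:

- some scores give $\mathcal E\le t$ with probability $1-o(1)$ at $m=(1+\varepsilon)p$;
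- all scores give $\mathcal E>p^bt$ with probability $1-o(1)$ at $m=(1-\varepsilon)p\ln p$.

Part (b) also holds for the conditional MSE of SampleLS.

Proposed scores can be tested by simulation, so part (b) has the following consequence.

**Corollary 2.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm guarantees $m(\pi,p^bt)\le(1-\varepsilon)(\ln p)\,m^*(t)$ for all large $p$.

The difficulty depends on the criterion. For Gaussian noise and $\beta\sim\mathcal N(0,I)$, the information in the sample is $\frac12\mathbb E\ln\det(I+M/\sigma^2)$. The next result extends the concavity of expected rank under Poisson sampling [11] to noisy linear measurements.

**Proposition 1.** The information is concave in $r$. Scores maximize it at a given $m$ if and only if they are supported on the rows that maximize $\mathbb E\ln\big(1+x_l^T(\sigma^2I+M)^{-1}x_l\big)$.

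## IV. Analytical Evaluation

We give a matrix on which Theorem 1 improves on the standard scores by an unbounded factor in sample size.

### A. Data Matrix

Let $k=\lfloor\sqrt p\rfloor$, and let $X$ be block diagonal. The first block is $I_k$. The rows of the second block are all sign vectors in $\mathbb R^{p-k}$, scaled so that $X^TX=I$. We use the subspace embedding error.

### B. Results

Leverage scores give rate $m/p$ to each row of the first block. Uniform scores, square-root leverage scores, and the scores $\sqrt{H_{l,l}(H_{l,l}+\mathrm{NSR})}$ of [1] give it no more, at any noise-to-signal ratio NSR. If $m\le\frac14p\ln p$, each of these $k$ rows is missed independently with probability at least $p^{-1/4}$. Some row is then missed with probability $1-o(1)$, and the error is at least one.

Now give half of the budget to each block, uniformly within the block. The squared error on the first block has mean at most $2k^2/m\le2p/m$. For $N$ independent sign vectors $s_j\in\mathbb R^d$, the root mean square of $\|\sum_j(s_js_j^T-I)\|_{\rm op}$ is $O(\sqrt{Nd}+d)$ [12, Thm. 4.6.1]. Hence $R^*(m)=O(\sqrt{p/m})$ for $m\ge p$.

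The scores of Theorem 1 therefore reach error $1/2$ with $O(p)$ samples. All the closed-form scores above need $\Omega(p\ln p)$.

## V. Conclusions

For sampled projection, finite-sample scores can be optimized within $4/3$ in every norm, and no efficient method that accesses the norm through an oracle does better. For least squares, the best efficient guarantee is a factor $\ln p$ in sample size, attained by reweighted leverage scores.

Theorem 2 leaves room for a smaller factor in a particular norm, such as the spectral norm. Theorem 3 concerns independent draws only, and dependent designs such as those of [10] avoid the logarithm. We have not optimized the running time in Theorem 1.

## References

[1] S. Chen, R. Varma, A. Singh, and J. Kovačević, "A statistical perspective of sampling scores for linear regression," arXiv:1507.05870, 2015.

[2] P. Drineas, M. W. Mahoney, and S. Muthukrishnan, "Sampling algorithms for $\ell_2$ regression and applications," *SODA*, 2006.

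[3] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, 2011.

[4] D. Achlioptas, Z. Karnin, and E. Liberty, "Near-optimal entrywise sampling for data matrices," *NIPS*, 2013.

[5] P. Ma, M. W. Mahoney, and B. Yu, "A statistical perspective on algorithmic leveraging," *JMLR*, 2015.

[6] R. Zhu, P. Ma, M. W. Mahoney, and B. Yu, "Optimal subsampling approaches for large sample linear regression," arXiv:1509.05111, 2015.

[7] D. Ting and E. Brochu, "Optimal sub-sampling with influence functions," arXiv:1709.01716, 2017.

[8] H. Imberg, M. Axelson-Fisk, and J. Jonasson, "Optimal subsampling designs," arXiv:2304.03019, 2023.

[9] Y. Wang, A. W. Yu, and A. Singh, "On computationally tractable selection of experiments in measurement-constrained regression models," *JMLR*, 2017.

[10] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," *Math. Oper. Res.*, 2022.

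[11] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," *STOC*, 2011.

[12] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[13] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, 2009.

[14] U. Feige, V. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM J. Comput.*, 2011.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[16] M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi, "Minimum propositional proof length is NP-hard to linearly approximate," *J. Symbolic Logic*, 2001.

[17] J. Benaloh and J. Leichter, "Generalized secret sharing and monotone functions," *CRYPTO*, 1988.

[18] R. Raz and S. Safra, "A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP," *STOC*, 1997.

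[19] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, 1986.

## Appendix

### A. Proof of Lemma 1

For a unit-rate Poisson process, $\mathbb E[\Pi(u)\mid\Pi(v)]$ equals $(u/v)\Pi(v)$ if $u\le v$, and $\Pi(v)+u-v$ if $u>v$. In both cases,

$$\mathbb E[Z(u)\mid\Pi(v)]=\min(1,v/u)\,Z(v).$$

Condition on $\Pi_1(v_1),\dots,\Pi_n(v_n)$. The conditional mean of $Y_l$ is $\alpha_lZ_l(v_l)$, where $\alpha_l=\sum_u\mu_l(u)\min(1,v_l/u)$. Jensen's inequality gives

$$F(\mu)^2\ge\mathbb E\,\nu\Big(\sum_l\alpha_lZ_l(v_l)e_l\Big)^2 .$$

The right side is convex in each $\alpha_l$. Since the $Z_l(v_l)$ are independent and centered, Jensen's inequality also shows that it is smallest at $\alpha_l=0$. It is therefore nondecreasing in each $\alpha_l\ge0$. Lowering every $\alpha_l$ to their minimum proves (2).

The arithmetic–geometric mean inequality gives $v/u+u/(4v)\ge1$, so

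$$\min(1,v/u)\ge1-\frac{u}{4v}.$$

With $v_l=\lambda\bar r_l$, averaging over $\mu_l$ gives $\alpha_l\ge1-1/(4\lambda)$. ∎

### B. Proof of Theorem 1

Applying (2) to point masses gives

$$R(v)\le\gamma R(r)\qquad\text{if }\gamma\ge1\text{ and }v_l\ge r_l/\gamma\text{ for all }l. \tag{4}$$

*The grid.* We use the rates

$$u_j=\frac{\varepsilon m(1+\varepsilon)^j}{n(1+2\varepsilon)},\qquad0\le j\le\lceil\log_{1+\varepsilon}(n/\varepsilon)\rceil .$$

Given $r$ with sum $m$, round each $r_l/(1+2\varepsilon)$ up to the grid. The rounded rate is at most $(\varepsilon m/n+(1+\varepsilon)r_l)/(1+2\varepsilon)$, so the rounded rates sum to at most $m$. By (4), the value of (1) is at most $(1+2\varepsilon)R^*(m)$.

*Solving the program.* Consider a convex function on a compact convex set of diameter $D$, with unbiased subgradients of second moment at most $G^2$. After $T$ steps, averaged projected stochastic subgradient descent has expected suboptimality at most $DG/\sqrt T$ [13]. We apply this to $F^2$ on the feasible polytope, for which $D\le\sqrt{2n}$.

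Let $\kappa=\max_l\nu(e_l)$, which we may assume is positive. Simulate the processes on the grid, and let $\theta$ be a subgradient of $\nu$ at $Y$. The numbers $2\nu(Y)\theta_lZ_l(u_j)$ form an unbiased subgradient of $F^2$. We have

$$|\theta_l|\le\kappa,\qquad\nu(Y)\le\kappa\sum_{l,j}|Z_l(u_j)|,\qquad\mathbb EZ_l(u)^4=3u^{-2}+u^{-3}.$$

Since $u_j\ge\varepsilon m/(3n)$ and $m\ge1$, we may take $G=(\kappa^2/m)\operatorname{poly}(n,1/\varepsilon)$.

Conditioning on one coordinate of $z$ gives $R(r)^2\ge\nu(e_l)^2/r_l$, and hence $R^*(m)^2\ge\kappa^2/m$. By Markov's inequality, $\operatorname{poly}(n,1/\varepsilon)$ steps therefore give, with probability $0.99$, a feasible $\mu$ with

$$F(\mu)^2\le\big((1+2\varepsilon)^2+\varepsilon\big)R^*(m)^2\le(1+3\varepsilon)^2R^*(m)^2 .$$

The scores $\pi\propto\bar r$ satisfy $m\pi_l\ge\bar r_l$. Apply (4) and Lemma 1, and replace $\varepsilon$ by $\varepsilon/3$. ∎

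### C. Proof of Theorem 2

We hide a random set from the oracle, as [14] does for submodular functions. Fix a small $\delta>0$, and put

$$n=\lceil m/\delta\rceil,\qquad K=\lceil(1+\delta)\lambda m\rceil,\qquad\rho=1/(2\lambda).$$

Constants in $O(\delta)$ depend only on $\lambda$. Let $T$ contain each index independently with probability $\rho$. Call a set $A$ *admissible* if $|A|\le K$ and $|A\cap T|\le(\rho+\delta)K$. Define the norm

$$\nu_T(z)=\max_{A\text{ admissible}}\ \sum_{l\in A}|z_l| .$$

Write $w_l=N_l/r_l$.

*The oracle hides $T$.* On a query $z$, let $A(z)$ index the $K$ largest values $|z_l|$, with ties broken by index. If $A(z)$ is admissible, it attains the maximum. The oracle then returns this value, together with the signs of $z$ on $A(z)$ as the subgradient. This answer does not depend on $T$.

By Hoeffding's inequality, a fixed set of size $K$ is inadmissible with probability at most $e^{-2\delta^2K}$. Run the algorithm with these $T$-independent answers and take a union bound over its queries. With at most $e^{\delta^2K}$ queries, its real output agrees with probability $1-o(1)$ with scores $\pi$ that are independent of $T$.

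*Such scores have error nearly $n$.* Let $S$ be the set of rows sampled at rates $\lambda m\pi$. If $S$ is admissible, then $\nu_T(z)\ge\sum_lw_l-K$. The Poisson identity $\mathbb E[N_lf(N)]=r_l\,\mathbb Ef(N+e_l)$ gives, for fixed $T$ and $\pi$,

$$\mathbb E\,\nu_T(z)\ge\sum_l\mathbb P\big(S\cup\{l\}\text{ is admissible}\big)-K\ge n\chi-K,$$

where $\chi$ is the probability that $|S|\le K-1$ and $|S\cap T|\le(\rho+\delta)K-1$.

The size $|S|$ is at most a Poisson variable of mean $\lambda m$, and $S$ is independent of $T$. So the mean of $\chi$ over $T$ tends to one, uniformly in $\pi$. With probability $1-o(1)$, we thus have $R(\lambda m\pi)\ge(1-O(\delta))n$.

*Scores that use $T$ do better.* With probability $1-o(1)$, $|T|=(\rho+o(1))n$. Spread total rate $(1-\delta)m$ uniformly over $T$, and total rate $\delta m$ uniformly over its complement. Let $Q=\sum_{l\in T}(N_l-1)_+$. Then

$$\nu_T(z)\le K+\frac{|T|}{(1-\delta)m}\big((\rho+\delta)K+Q\big)+\sum_{l\notin T}w_l .$$

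Here $\mathbb EQ\le m^2/(2|T|)=O(\delta)m$ and $\operatorname{Var}Q\le m$. The last sum has root mean square $(n-|T|)\sqrt{1+1/(\delta m)}$. For large $m$, it follows that

$$\frac{R^*(m)}n\le\lambda\rho^2+1-\rho+O(\delta)=1-\frac1{4\lambda}+O(\delta).$$

Taking $\delta$ small proves the theorem. ∎

### D. Proof of Corollary 1

Let $l_1,l_2,\dots$ be independent draws from $\pi$. Put $D_k=\sum_{j\le k}(e_{l_j}/\pi_{l_j}-\mathbf 1)$ and $g(k)=(\mathbb E\,\nu(D_k)^2)^{1/2}$, so that $R_{\rm fix}=g(m)/m$.

The sequence $D_k$ is a martingale and $D_k/k$ is a reverse martingale. Hence $g(k)$ is nondecreasing and $g(k)/k$ is nonincreasing, which gives

$$|g(k)-g(m)|\le g(m)\,|k/m-1| .$$

With a Poisson number $N$ of draws, $z=D_N/m+(N/m-1)\mathbf 1$. Since $\mathbb E(N/m-1)^2=1/m$, the triangle inequality in $L^2$ proves the first claim.

For subspace embedding, $\nu(\mathbf 1)=1$. The error matrix has rank at most $p$, so comparison with its Frobenius norm gives

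$$R_{\rm fix}(\pi)^2\ge\frac{\sum_lH_{l,l}^2/\pi_l-p}{mp}\ge\frac{p-1}m .$$

Thus $|R(m\pi)-R_{\rm fix}(\pi)|\le\delta R_{\rm fix}(\pi)$ for every $\pi$, and Theorem 1 gives the second claim. ∎

### E. Proof of Theorem 3(a)

Let $k^*$ be the value of the semidefinite program. Suppose some scores reach error $t$ with probability at least $1/2$ at mean size $m$. The sample size exceeds $m+2\sqrt m$ with probability at most $1/4$, so some sample of at most that size has $\mathcal E\le t$. Such a sample has at least $\max(p,k^*)$ rows. Hence $m^*(t)\ge(1-o(1))\max(p,k^*)$.

Take the rates $r_l=\xi_l(A+Bx_l^TM_\xi^{-1}x_l)$. Their sum is at most

$$2Ak^*+Bp\le(1+o(1))(\ln p)\,m^*(t).$$

For $\xi_l>0$, put $V_l=(\xi_l/r_l)M_\xi^{-1/2}x_lx_l^TM_\xi^{-1/2}$. Then $0\preceq V_l\preceq I/B$ and $\sum_lr_lV_l=I$.

The matrix Chernoff inequality [15] concerns a sum of independent positive semidefinite matrices, each of norm at most $1/B$, with total mean $I$. For $c\in(0,1)$, its least eigenvalue is at most $c$ with probability at most $pe^{-B(1-c+c\ln c)}$. This applies to $\sum_lN_lV_l$, because each $N_l$ is a limit of binomial variables in total variation. At $c=1/A$ the bound equals $1/2$.

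Since $r_l/\xi_l\ge A$, with probability at least $1/2$ we have

$$M_\xi^{-1/2}MM_\xi^{-1/2}\succeq A\sum_lN_lV_l\succeq I .$$

On this event $\mathcal E\le t$. ∎

### F. Proof of Theorem 3(b)

We start from the problem of satisfying a monotone formula with few true variables [16], and encode the formula by linear equations as in [17]. The construction makes setting a variable true as costly as collecting almost all coupons in a large block.

Fix a rational $\eta\in(0,\varepsilon/10]$. Constants may depend on $\eta$ and $b$. We use one hardness result [18]: for some $c>0$, given a set cover instance of size $s$ and an integer $k$, it is NP-hard to distinguish optimum at most $k$ from optimum at least $ck\ln s$.

**Lemma 2.** From such an instance, one can construct in polynomial time an AND/OR formula on $h$ variables with the following property. In the first case, some set of $O(h/\ln^2s)$ true variables satisfies it. In the second case, every satisfying set has at least $(1-\eta)h$ variables.

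*Proof.* Write set cover as an AND of ORs. Replace each variable by a copy of this formula on its own new variables. This squares the optimum. The result has $n_0$ variables, and its optimum is either at most $k^2$ or at least $gk^2$, where $g=(c\ln s)^2$. We may assume $gk^2\le n_0$, since otherwise the second case is impossible.

Choose a prime $q\in[n_0,2n_0]$ and put $u=\lceil q/(\eta gk^2)\rceil$, which is at most $q$ for large $s$. The final variables are the $h=q^2$ pairs $(\alpha,\alpha')\in\mathbb Z_q^2$. Replace the $i$th old variable by the AND of all pairs in

$$A_i=\{(\alpha,\alpha'):(\alpha i+\alpha')\bmod q<u\}.$$

As events, the $A_i$ are pairwise independent and have probability $u/q$. A union of at most $k^2$ of them has density at most $k^2u/q\le2/(\eta g)$. By Chebyshev's inequality, a union of at least $gk^2$ of them has density at least $1-q/(ugk^2)\ge1-\eta$. ∎

**Lemma 3.** There is a constant $C$ such that, for every $d$, one can construct in time $\operatorname{poly}(d)$ a list $\mathcal G_d$ of integer vectors in $[-C,C]^d$ with the following property. For every unit vector $v$, at most an $\eta$ fraction of the vectors $g\in\mathcal G_d$ have $|g^Tv|<1/4$.

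*Proof.* Let $\zeta$ be a four-wise independent sign vector on an explicit space of polynomial size [19]. Then $\mathbb E(\zeta^Tv)^2=1$ and $\mathbb E(\zeta^Tv)^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(|\zeta^Tv|\ge1/2)\ge3/16$.

List all outcomes of $g=\sum_{j=1}^Dc_j\zeta_j$, where the $\zeta_j$ are copies of $\zeta$, the $c_j$ are uniform on $\{1,\dots,D\}$, and all are independent. If some $|\zeta_j^Tv|\ge1/2$, then given the other variables, at most one value of $c_j$ makes $|g^Tv|<1/4$. The fraction in question is therefore at most $(13/16)^D+1/D$. This is at most $\eta$ for a large constant $D$. ∎

*The data matrix.* View the formula of Lemma 2 as a tree with $L$ nodes. Write $\mathcal G_L=(g_1,\dots,g_J)$, with coordinates indexed by the nodes, and set $K=(sLhJ)^{\lceil1/\eta\rceil}$.

There is a coefficient $\beta_v$ for each node $v$. There is also a coefficient $\beta_{i,j,k}$ for each variable $i$, each $j\le J$ and each $k\le K$. Thus $p=L+hJK$, and for large $s$,

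$$L\le p^\eta,\qquad hJK\ge(1-\eta)p,\qquad\ln K\ge(1-\eta)\ln p,\qquad\ln p=\Theta(\ln s).$$

Let $\sigma=1$, $a=\lceil4/\eta\rceil$ and $\Gamma=p^{a+b+3}$. Put $\theta_{\rm root}=\beta_{\rm root}/\Gamma$, and $\theta_v=\beta_v$ at the other nodes. We specify the rows as linear forms in $\beta$.

1. *Gate rows.* An OR node $v$ has a row $\Gamma(\theta_v-\theta_{v'})$ for each child $v'$. An AND node has the row $\Gamma(\theta_v-\sum_{v'}\theta_{v'})$, with the sum over its children. A leaf carrying variable $i$ has the row $\Gamma(\theta_v-\sum_{j,k}g_j(v)\beta_{i,j,k})$.
2. *Coordinate rows.* These are the forms $\Gamma\beta_{i,j,k}$.
3. *Diffuse rows.* These are the vectors of $\mathcal G_{p-1}$, acting on all coefficients except $\beta_{\rm root}$.
4. *Padding rows.* Let $\omega$ be the sum of the squared entries of the rows above. Each standard basis vector, divided by $\Gamma$, is repeated $\omega\Gamma^2$ times.

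The matrix has polynomial size, and $\omega I\preceq X^TX\preceq2\omega I$. Set $t=2p^{a+1}$ for estimation and $t=4\omega p^{a+1}$ for prediction.

*First case.* Give rate $2\ln p$ to every gate row, and to every coordinate row of a variable in the small satisfying set. The total rate is $O(L\ln p+p/\ln s)=o(p)$, and all these rows are drawn with probability $1-o(1)$. Spread a further rate $(1+4\eta)p$ uniformly over the diffuse rows. The total is at most $(1+\varepsilon)p$, and raising rates can only help.

We first control the root. Choose a subtree containing the root, all children of each chosen AND node, and one true child of each chosen OR node. Its gate rows telescope. This expresses $\beta_{\rm root}$ as a combination of sampled rows, with coefficient one on at most $L$ gate rows and coefficients of size at most $CL$ on coordinate rows. By the Cauchy–Schwarz inequality,

$$\beta_{\rm root}^2\le p^3\,\beta^TM\beta\qquad\text{for all }\beta. \tag{5}$$

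We next control the other coefficients. With probability $1-o(1)$, there are at least $D=\lfloor(1+3\eta)p\rfloor$ diffuse draws. Let $B_j$ be $p^{-a}I_{p-1}$ plus the sum of the outer products of the first $j$ of them.

Call draw $j$ *good* if its inner product with a chosen unit eigenvector for the least eigenvalue of $B_{j-1}$ has magnitude at least $1/4$. Given the past, this has probability at least $1-\eta$. By Azuma's inequality, at least $(1+\eta)p$ of the $D$ draws are good with probability $1-o(1)$.

Suppose $\lambda_{\min}(B_D)\le2p^{-a}$. The same bound then holds for every $B_j$, so each good draw multiplies the determinant by at least $p^a/32$. Since $\|B_D\|_{\rm op}\le p^3$,

$$(p^a/32)^{(1+\eta)p}\le\frac{\det B_D}{\det B_0}\le p^{(a+3)p}.$$

This is false for large $p$, because $\eta a\ge4$. The diffuse draws therefore have a Gram matrix with least eigenvalue at least $p^{-a}$. Together with (5), this gives $\|\beta\|^2\le2p^a\beta^TM\beta$ for all $\beta$. Hence $\operatorname{Tr}M^{-1}\le2p^{a+1}$ and $\mathcal E\le t$.

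*Second case.* Fix any rates with sum at most $(1-6\eta)p\ln p$. Call a pair $(i,j)$ *light* if its $K$ coordinate rows have total rate at most $(1-\eta)K\ln K$. By convexity of the exponential, the probability that all rows of a light pair are drawn is

$$\prod_k(1-e^{-r_{i,j,k}})\le\exp\Big(-\sum_ke^{-r_{i,j,k}}\Big)\le\exp(-K^\eta).$$

There are $hJ\le K^\eta$ pairs. So with probability $1-o(1)$, every light pair has a missed row and there are at most $p^{3/2}$ draws in total. We work on this event.

Declare variable $i$ true if fewer than $2\eta J$ of its pairs are light. If at least $(1-\eta)h$ variables were true, the total rate would exceed

$$(1-4\eta)hJK\ln K\ge(1-6\eta)p\ln p .$$

So fewer are true, and by Lemma 2 the formula is false under this assignment.

We now construct a large vector $\beta$ that the sample barely detects. Set $\theta_{\rm root}=1$. From an OR node of value one, pass the value one to all children. From an AND node of value one, pass it to one false child. Give all other nodes the value zero. Only false nodes receive the value one, and every AND and OR row vanishes.

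Consider a false variable $i$. It has more than $\eta J$ light pairs. By Lemma 3, the corresponding vectors satisfy $\sum_jg_jg_j^T\succeq I/16$. Let $d_i\in\mathbb R^L$ equal $\theta_v$ at the leaves carrying $i$, and zero elsewhere. Then $d_i=\sum_{j\text{ light}}c_jg_j$ for coefficients with $\|c\|\le4\|d_i\|$.

Put $c_j$ on one missed coordinate of the pair $(i,j)$. Do this for every false variable, and set all other $\beta_{i,j,k}$ to zero. Now every gate row and every sampled coordinate row vanishes on $\beta$.

We have $\beta_{\rm root}=\Gamma$, and the other coefficients have squared norm at most $17L$. Each diffuse or padding row thus has squared value at most $17C^2pL$. For large $p$ this gives $\beta^TM\beta\le p^3$. Either $M$ is singular, or

$$\operatorname{Tr}M^{-1}\ge\frac{\|\beta\|^2}{\beta^TM\beta}\ge\frac{\Gamma^2}{p^3}>4p^{a+b+1}.$$

Hence $\mathcal E>p^bt$ for both losses.

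*SampleLS.* The second case carries over by the Gauss–Markov theorem. In the first case, the covariance of least squares with weights in $[w_{\min},w_{\max}]$ is at most $(w_{\max}/w_{\min})M^{-1}$. The positive rates used there have ratios at most $p^{c'}$, for an integer $c'$ that does not depend on $\Gamma$. Multiplying both $t$ and $\Gamma$ by $p^{c'}$ gives the same gap. ∎

### G. Proof of Proposition 1

Let $f(N)=\ln\det(\sigma^2I+M)$ and $P=(\sigma^2I+M)^{-1}$. For Poisson counts,

$$\frac{\partial}{\partial r_l}\mathbb Ef(N)=\mathbb E[f(N+e_l)-f(N)]=\mathbb E\ln(1+x_l^TPx_l).$$

Taking a second difference and using the determinant lemma gives, also for $k=l$,

$$\frac{\partial^2}{\partial r_k\partial r_l}\mathbb Ef(N)=\mathbb E\ln(1-c_{kl}^2)=-\sum_{j\ge1}\frac{\mathbb E\,c_{kl}^{2j}}{j},$$

where

$$c_{kl}=\frac{x_k^TPx_l}{\sqrt{(1+x_k^TPx_k)(1+x_l^TPx_l)}} .$$

The matrix $(c_{kl})$ is a Gram matrix with entries in $(-1,1)$. By the Schur product theorem, its entrywise powers are positive semidefinite. The Hessian is therefore negative semidefinite. The stated condition is the first-order optimality condition for a concave function on the simplex. ∎
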